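\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dets}{\operatorname{det}_{\mathrm s}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}

\begin{center}
\Large\textbf{Optimal designs in multiple-group mixed models\\ with unknown covariance of the random effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study locally optimal approximate designs for the joint estimation of mean and covariance parameters in normal random coefficient regression models with known error covariance. This design problem is not convex. We prove an equivalence theorem for convex differentiable criteria that applies whenever the candidate design has reliability at least $1/2$. Below this threshold, checking optimality is coNP-hard. For the $D$-criterion in one population with an unstructured $p\times p$ covariance matrix we obtain guarantees at every reliability. If the numbers of observations per unit can be chosen, two convex problems yield a design of efficiency at least $\frac14p^{-1/(p+3)}>\frac15$ whose subgroups differ only in these numbers. For such designs the constant $1/4$ is asymptotically best possible, while equal numbers can be arbitrarily inefficient. If the numbers have to be equal, the optimal design for known covariance has efficiency greater than $1/2$, even relative to adaptive designs, and we find its exact worst case.
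\end{abstract}

\section{Introduction}

This paper deals with random coefficient regression (RCR) models in which the covariance parameters have to be estimated together with the population mean. For a given covariance matrix the design problem is convex. Schmelter \cite{S1,S2} showed that all units of a group may then be observed under the same approximate design. Prus \cite{P} proved equivalence theorems for several groups; see \cite{PF} for computation. The choice of the numbers of units and of observations per unit is left open in \cite{P}.

With an unknown covariance matrix convexity is lost, because the information on a variance initially grows quadratically with the number of observations on a unit. For a single random effect the consequences are classical. The best number of observations per unit is roughly the ratio of the error variance to the between-unit variance \cite{R,AC}, and unequal numbers can be better than equal ones \cite{BCB}. Further results for analysis of variance models are given in \cite{MH,GS}. For regression models Mentr\'e, Mallet and Baccar \cite{MMB} restore convexity by treating a complete individual design as one design point. The resulting optimality condition has to be checked over all individual designs, which is again a non-concave maximization. We are not aware of an earlier condition for global optimality that involves only single observations, or of efficiency guarantees that hold for arbitrary regression functions.

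We provide both. All results concern normal models, local optimality and approximate designs. The \emph{reliability} of an individual design is the smallest squared correlation between a linear combination of the random effects and its best predictor.
\begin{enumerate}
\item For arbitrary groups and covariance structures, a first-order condition certifies global optimality if the candidate design has reliability at least $1/2$. The competitors may vary both the designs and the numbers of observations within groups (Theorem~\ref{t1}). Below $1/2$, deciding optimality is coNP-hard (Theorem~\ref{t2}).
\item Consider the $D$-criterion for one group with an unstructured $p\times p$ covariance matrix and a fixed number of observations per unit. The optimal design for known covariance remains optimal down to reliability $1/(2p+4)$. At every reliability its efficiency exceeds $1/2$, also relative to adaptive designs (Theorem~\ref{t3}).
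\item In the same model let only the total numbers of available units and of observations be given. Then equal numbers of observations can be arbitrarily inefficient. We introduce a convex criterion whose optimal design, used in at most $2p+1$ subgroups with different numbers of observations, has efficiency at least $\frac14p^{-1/(p+3)}$. For designs of this form the constant $1/4$ is asymptotically sharp (Theorem~\ref{t4}).
\end{enumerate}
The third result addresses the question left open in \cite{P}. Its proof obtains the numbers of observations from a conformal map onto a polynomial lemniscate, whose existence is due to Ebenfelt, Khavinson and Shapiro \cite{EKS}.

Section~2 contains the underlying inequalities. Section~3 applies them to RCR models. Section~4 treats straight line regression, and Section~5 discusses the scope of the results.

\section{Inequalities for Non-Concave Information Matrices}

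We write $\preceq$ for the Loewner ordering and put $R(B)=B(I+B)^{-1}$ for $B\succeq0$. In Section~3 the information on the covariance parameters will be expressed through $R(B)\otimes R(B)$.

\subsection{Upper bounds}

\begin{lem}\label{l1}
Let $B,B_0\succeq0$, $R=R(B)$, $R_0=R(B_0)$ and $\Delta=R-R_0$. The derivative $\dot R=(I+B_0)^{-1}(B-B_0)(I+B_0)^{-1}$ of $R(\cdot)$ at $B_0$ in direction $B-B_0$ satisfies
\begin{equation}\label{rdot}
\dot R=\Delta+\Delta(I+B)\Delta .
\end{equation}
In particular, $R(\cdot)$ is matrix-concave. If $R_0\succeq\frac12I$, then
\begin{equation}\label{tang}
R\otimes R\preceq R_0\otimes R_0+\dot R\otimes R_0+R_0\otimes\dot R .
\end{equation}
\end{lem}
\begin{proof}
Formula \eqref{rdot} follows by inserting $\Delta=(I+B_0)^{-1}-(I+B)^{-1}$. The difference of the two sides of \eqref{tang} is therefore
\[
\Delta(I+B)\Delta\otimes R_0+R_0\otimes\Delta(I+B)\Delta-\Delta\otimes\Delta
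\succeq\tfrac12(\Delta\otimes I-I\otimes\Delta)^2\succeq0 .\qedhere
\]
\end{proof}

For $t,t'>0$ we define
\[
u(t,t')=\max_{y\ge1}\frac{y}{(y+t)(y+t')}=
\begin{cases}(1+t)^{-1}(1+t')^{-1},&tt'\le1,\\ (\sqrt t+\sqrt{t'})^{-2},&tt'>1.\end{cases}
\]
For a positive definite $p\times p$ matrix $B$ with eigenvalues $1/t_1,\dots,1/t_p$ let
\begin{equation}\label{U}
U(B)=\prod_{j}\frac1{1+t_j}\prod_{j\le k}u(t_j,t_k).
\end{equation}
For singular $B$ we put $U(B)=0$. We denote by $\dets$ the determinant of the restriction of an operator to the symmetric tensors in $\mathbb R^p\otimes\mathbb R^p$.

\begin{lem}\label{l2}
The function $\ln U$ is concave. Every random matrix $B\succeq0$ with finitely many values satisfies
\[
\det\E[R(B)]\cdot\dets\E[R(B)\otimes R(B)]\le U(\E B).
\]
\end{lem}
\begin{proof}
For $B\succ0$ and $0<\lambda\le1$ put
\[
K_\lambda(B)=\big[(1-\lambda^2)I+B^{-1}\otimes I+I\otimes B^{-1}+2\lambda B^{-1/2}\otimes B^{-1/2}\big]^{-1}.
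\]
The parallel sum $(X^{-1}+Y^{-1})^{-1}$ is increasing and jointly matrix-concave \cite{AD}, and $B^{1/2}\otimes B^{1/2}$ is matrix-concave \cite{L,A}. Hence $K_\lambda$ is matrix-concave. The identity
\begin{equation}\label{id}
1-\lambda^2+t+t'+2\lambda\sqrt{tt'}=(1+t)(1+t')-(\sqrt{tt'}-\lambda)^2
\end{equation}
shows that $R(B)\otimes R(B)\preceq K_\lambda(B)$. It also shows that the maximum of the left-hand side over $\lambda$ is $1/u(t,t')$.

By concavity $\det\E R(B)\le\det R(\E B)$, which settles the case of singular $\E B$. Let $\E B$ have eigenvalues $1/t_j$ and orthonormal eigenvectors $e_j$. Jensen's inequality, applied to $B+\epsilon I$ with $\epsilon\to0$, gives $\E[R(B)\otimes R(B)]\preceq K_\lambda(\E B)$ for every $\lambda$. We use the orthonormal basis formed by the normalized tensors $e_j\otimes e_k+e_k\otimes e_j$, $j\le k$. Choosing $\lambda$ separately for each of them, we see that the diagonal entries of $\E[R(B)\otimes R(B)]$ are at most $u(t_j,t_k)$. Hadamard's inequality gives the bound.

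By \eqref{id}, $u$ is a minimum of concave functions of $(1/t,1/t')$. So $\ln U$ is a symmetric concave function of the eigenvalues of $B$. Every such function is concave in $B$ \cite{D}.
\end{proof}

\subsection{Lower bound by mixing over scales}

The factors in \eqref{U} are maxima over $y\ge1$, attained in general at different points. We show that one distribution of $y$ serves all of them up to a constant in geometric mean. Put
\[
\bar p=\frac{p(p+3)}2,\qquad c_p=\frac14\,p^{-1/(p+3)} .
\]
Since $p<(5/4)^{p+3}$, we have $c_p>1/5$.

\begin{lem}\label{l3}
Let $B\succ0$ have eigenvalues $1/t_1,\dots,1/t_p$. There is a probability measure $\nu$ on $[1,\infty)$ with at most $2p+1$ support points such that
\begin{equation}\label{mix}
\prod_j\int\frac{\nu(\mathrm dy)}{y+t_j}\ \prod_{j\le k}\int\frac{y\,\nu(\mathrm dy)}{(y+t_j)(y+t_k)}\ \ge\ c_p^{\,\bar p}\,U(B).
\end{equation}
\end{lem}
\begin{proof}
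\textbf{Step 1: a conformal map.} Let $b_k=\sqrt{t_k}$, $\mathbb H=\{\operatorname{Re}z>0\}$ and
\[
\Pi(z)=\prod_{k=1}^p\frac{z-b_k}{z+b_k}.
\]
We follow Younsi's proof \cite[Theorem~2.3]{Y} of the theorem in \cite{EKS} and keep track of the symmetry. The Blaschke product $\Pi$ covers the unit circle $p$ times along the circle $\partial\mathbb H\cup\{\infty\}$, without critical points. Thus the root $h=\Pi^{1/p}$ with $h(\infty)=1$ is an analytic diffeomorphism between these circles. Glue $\overline{\mathbb H}\cup\{\infty\}$ to $\{|w|\ge1\}\cup\{\infty\}$ along $h$. By the uniformization theorem the resulting surface is conformally equivalent to the Riemann sphere. We identify the two so that $z=0$, $z=\infty$ and $w=\infty$ become $0$, $1$ and $\infty$.

The functions $\Pi(z)$ and $w^p$ agree on the seam. Together they form a meromorphic function whose only pole is at $\infty$, that is, a polynomial $P$ of degree $p$. The identification gives a conformal map
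\[
F:\mathbb H\to\{|P|<1\},\qquad P\circ F=\Pi,\quad F(0)=0,\quad F(\infty)=1,
\]
which is continuous up to the boundary. Since $h(\bar z)=\overline{h(z)}$, conjugation on the two pieces defines an anticonformal automorphism of the sphere. It fixes $0$, $1$ and $\infty$, so it is the usual conjugation. Hence $F(\bar z)=\overline{F(z)}$. Being injective, $F$ maps $[0,\infty]$ increasingly onto $[0,1]$ and maps the open first quadrant into the upper half-plane.

\textbf{Step 2: a measure on $(0,\infty)$.} The function $F(\sqrt t)$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$ and maps the upper half-plane into itself. Every such function has the form $a+bt+\int_{(0,\infty)}t/(y+t)\,\nu_0(\mathrm dy)$ with $a,b\ge0$ and a positive measure $\nu_0$ \cite[Theorem~6.2]{SSV}. The values at $0$ and $\infty$ show that $a=b=0$ and that $\nu_0$ is a probability measure. Put
\[
x_j=F(b_j)=t_j\int\frac{\nu_0(\mathrm dy)}{y+t_j},\qquad
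e_{jk}=(b_j+b_k)\frac{F(b_j)-F(b_k)}{b_j-b_k}=(b_j+b_k)^2\!\int\!\frac{y\,\nu_0(\mathrm dy)}{(y+t_j)(y+t_k)},
\]
where the difference quotient means $F'(b_j)$ if $b_j=b_k$.

\textbf{Step 3: the product.} The zeros of $P$ are $x_1,\dots,x_p$, so $P(w)=\gamma^{-1}\prod_k(w-x_k)$ for some $\gamma$. From $|P(0)|=P(1)=1$ we get
\[
\gamma=\prod_kx_k=\prod_k(1-x_k).
\]
The equation $P\circ F=\Pi$ says that $\prod_k(z+b_k)(F(z)-x_k)/(z-b_k)=\gamma$. At $z=b_j$ this gives
\[
\prod_{k=1}^pe_{jk}=\gamma,\qquad j=1,\dots,p.
\]
We have $|P|\le1$ on $[0,1]$. By Chebyshev's theorem a monic polynomial of degree $p$ has maximum norm at least $2\cdot4^{-p}$ on this interval. Therefore $\gamma\ge2\cdot4^{-p}$.

We also need a bound for the diagonal terms. Let $x(\vartheta)=(1-\cos\vartheta)/2$ and $x_j=x(\vartheta_j)$. The trigonometric polynomial $T=P\circ x$ has degree $p$ and is bounded by $1$ on the real line. Bernstein's inequality gives $|T^{(n)}(\vartheta_j)|\le p^n$. As $T(\vartheta_j)=0$, we obtain $|T(\vartheta_j+\zeta)|\le e^{p|\zeta|}-1<1$ for complex $\zeta$ with $|\zeta|<r=(\ln2)/p$. Hence $\zeta\mapsto F^{-1}(x(\vartheta_j+\zeta))$ maps this disc into $\mathbb H$ and its centre to $b_j$. By the Schwarz lemma its derivative at $0$ has modulus at most $2b_j/r$. This means
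\[
e_{jj}=2b_jF'(b_j)\ge r\,|x'(\vartheta_j)|=r\sqrt{x_j(1-x_j)} ,
\]
so $\prod_je_{jj}\ge r^p\gamma$. Using $2\ln2>1$ we arrive at
\begin{equation}\label{prod}
\prod_jx_j\prod_{j\le k}e_{jk}=\gamma\Big(\gamma^p\prod_je_{jj}\Big)^{1/2}\ge\gamma^{(p+3)/2}r^{p/2}\ge4^{-\bar p}p^{-p/2}=c_p^{\,\bar p}.
\end{equation}

\textbf{Step 4: the support.} The factors on the left of \eqref{prod} are the ratios $\int g\,\mathrm d\nu_0/\sup_{(0,\infty)}g$, where $g$ runs through the integrands in \eqref{mix}. Each $g$ is decreasing, or first increasing and then decreasing. Consequently
\[
\frac{g(\max(y,1))}{\max_{[1,\infty)}g}\ge\frac{g(y)}{\sup_{(0,\infty)}g},\qquad y>0 .
\]
The product of the maxima over $[1,\infty)$ is $U(B)$. Thus the image of $\nu_0$ under $y\mapsto\max(y,1)$ satisfies \eqref{mix}. All integrands are linear combinations of the $2p$ functions $(y+t_j)^{-1}$ and $(y+t_j)^{-2}$. The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem, $2p+1$ points therefore suffice to reproduce the integrals.
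\end{proof}

\section{Optimal Designs in RCR Models with Unknown Covariance}

\subsection{Model specification and information matrix}

We use the model of \cite{P} with normal distributions. There are $s$ groups with $n_i$ units each and $N=\sum_in_i$. The $h$-th response of unit $j$ in group $i$ is the $l$-dimensional vector
\[
Y_{ijh}=G_i(x_{ijh})\beta_{ij}+\varepsilon_{ijh},\qquad \beta_{ij}\sim N_p(\beta_0,D_i),\quad\varepsilon_{ijh}\sim N_l(0,\Sigma_i).
\]
All $\beta_{ij}$ and $\varepsilon_{ijh}$ are independent. The function $G_i$ is continuous on a compact region $\mathcal X_i$, and $\Sigma_i\succ0$ is known. We assume
\[
D_i=Z_i\Gamma_i(\theta)Z_i^\top,
\]
where $Z_i$ is known and $\Gamma_i(\theta)\succ0$ depends smoothly on an unknown vector $\theta$. This allows for non-random coefficients, for structured covariance matrices and for parameters shared between groups. All matrices are evaluated at a nominal value of $\theta$, and $\dot D_{ia}=\partial D_i/\partial\theta_a$.

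Let $\tilde G_i=\Sigma_i^{-1/2}G_i$. An approximate design $\xi$ is a finitely supported probability measure on $\mathcal X_i$, with moment matrix $M_i(\xi)=\int\tilde G_i^\top\tilde G_i\,\mathrm d\xi$. For a unit with $m$ observations and design $\xi$ put $A=mM_i(\xi)$. The standard formula for normal models gives its Fisher information on $(\beta_0,\theta)$ as
\begin{equation}\label{info}
\I_i(A)=\begin{pmatrix}J_i&0\\0&\big(\frac12\tr(\dot D_{ia}J_i\dot D_{ib}J_i)\big)_{a,b}\end{pmatrix},\qquad J_i=J_i(A)=A(I+D_iA)^{-1}.
\end{equation}
The first block is the one considered in \cite{P}. Singular matrices $A$ are allowed.

With $L_i=Z_i\Gamma_i^{1/2}$ we have $L_i^\top J_iL_i=R(L_i^\top AL_i)=:R_i$. This is the covariance matrix of the best predictor of the standardized random effects. Its smallest eigenvalue is the \emph{reliability} of the unit's design. For non-singular $A$ and $D_i$, reliability at least $1/2$ means $A^{-1}\preceq D_i$. With $C_{ia}=\Gamma_i^{-1/2}(\partial\Gamma_i/\partial\theta_a)\Gamma_i^{-1/2}$, the entries of the second block in \eqref{info} are
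\begin{equation}\label{block}
\tfrac12\operatorname{vec}(C_{ia})^\top(R_i\otimes R_i)\operatorname{vec}(C_{ib}).
\end{equation}

Several counterexamples will use the \emph{one-way layout}. Here $\mathcal X$ consists of $p$ levels, $G(k)$ is the $k$-th unit row vector and $\Sigma=1$. All entries of $D$ are unknown, and its nominal value is $\diag(d_k)$. For weights $w_k$ put $r_k=mw_kd_k/(1+mw_kd_k)$. Then \eqref{info} is diagonal with the entries
\begin{equation}\label{oneway}
r_k/d_k,\qquad r_k^2/(2d_k^2),\qquad r_jr_k/(d_jd_k)\quad(j<k).
\end{equation}

\subsection{Design criteria}

A \emph{population design} $\zeta$ divides every group into finitely many subgroups. Each subgroup has its own design and its own number of observations per unit, which may be zero. The average number of observations per unit in group $i$ is a given $m_i>0$. Subgroup sizes and numbers of observations are treated as real numbers. We distinguish three classes $\Pc_0\subset\Pc_1\subset\Pc_2$:
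\begin{itemize}
\item $\Pc_0$: all units of group $i$ have $m_i$ observations and the same design $\xi_i$, as in \cite{P};
\item $\Pc_1$: all units of group $i$ have $m_i$ observations;
\item $\Pc_2$: all population designs.
\end{itemize}
The information matrix $\I(\zeta)$ is the average of \eqref{info} over all $N$ units. We minimize $\phi(\I(\zeta))$, where $\phi$ is convex and non-increasing in the Loewner ordering, and is finite and differentiable on positive definite matrices. Examples are the linear criterion $\tr(V\I^{-1})$ with $V\succeq0$ and the $D$-criterion $-\ln\det\I$. Both are set to $\infty$ for singular $\I$.

\subsection{Optimality conditions}

Let $\boldsymbol\xi^*=(\xi_1^*,\dots,\xi_s^*)\in\Pc_0$ have a non-singular information matrix $\I^*$, and put $A_i^*=m_iM_i(\xi_i^*)$. Let $W_1$ and $W_2$ be the diagonal blocks of $W=-\nabla\phi(\I^*)\succeq0$. Define
\[
H_i=(I+D_iA_i^*)^{-1}\Big[W_1+\sum_{a,b}(W_2)_{ab}\,\dot D_{ia}J_i(A_i^*)\dot D_{ib}\Big](I+A_i^*D_i)^{-1}.
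\]

\begin{thm}\label{t1}
Let $\boldsymbol\xi^*$ have reliability at least $1/2$ in every group. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\boldsymbol\xi^*$ is $\phi$-optimal in $\Pc_2$;
\item[(ii)] $\boldsymbol\xi^*$ is $\phi$-optimal in $\Pc_0$;
\item[(iii)] $\tr\big(\tilde G_i(x)H_i\tilde G_i(x)^\top\big)\le\tr\big(H_iM_i(\xi_i^*)\big)$ for all $x\in\mathcal X_i$ and $i=1,\dots,s$.
\end{enumerate}
In this case (iii) is an equality on the support of $\xi_i^*$.
\end{thm}
\begin{proof}
The derivative of $J_i$ in direction $E$ is $(I+AD_i)^{-1}E(I+D_iA)^{-1}$. Hence $H_i$ is the gradient of $\Psi_i(A)=\tr(W\I_i(A))$ at $A_i^*$.

\textbf{(i)$\Rightarrow$(ii)} is clear.

\textbf{(ii)$\Rightarrow$(iii):} Move $\xi_i^*$ towards the one-point design at $x$. The directional derivative of the criterion is non-negative, which is (iii). Integration with respect to $\xi_i^*$ gives the equality on the support.

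\textbf{(iii)$\Rightarrow$(i):} The matrix $J_i$ is concave in $A$, because
\[
c^\top J_i(A)c=\min_v\big[(c-L_iv)^\top A(c-L_iv)+v^\top v\big].
\]
So the first block of $\I_i$ lies below its tangent at $A_i^*$. By \eqref{block} and Lemma~\ref{l1} the second block does too. Thus
\[
\Psi_i(A)\le\Psi_i(A_i^*)+\tr\big(H_i(A-A_i^*)\big)\qquad\text{for all }A\succeq0 .
\]
By (iii), a unit with $m$ observations has $\tr(H_iA)\le(m/m_i)\tr(H_iA_i^*)$. Averaging over the units of any $\zeta\in\Pc_2$ gives $\tr(W\I(\zeta))\le\tr(W\I^*)$. Convexity of $\phi$ now implies $\phi(\I(\zeta))\ge\phi(\I^*)$.
\end{proof}

\begin{rem}
The constant $1/2$ cannot be lowered, by the scalar effect described in \cite{R}. Take the one-way layout with $p=1$ and $a=md<1$, so that (iii) is trivial. Observing a fraction $a$ of the units $m/a$ times each changes the average of $r^2$ from $a^2/(1+a)^2$ to the larger value $a/4$. Hence (i) fails for the estimation of $d$.
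\end{rem}

Below the threshold, no condition that can be checked in polynomial time can replace (iii), unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{t2}
Fix a rational number $\rho\in(0,1/2)$. The following problem is coNP-hard. Given are a one-way layout with two groups that differ only in size, a linear criterion, and a design $\boldsymbol\xi^*$ that satisfies (iii) and has reliability $\rho$ in both groups. Decide whether $\boldsymbol\xi^*$ is optimal in $\Pc_0$. The same holds with $\Pc_1$ in place of $\Pc_0$.
\end{thm}
\begin{proof}
It is NP-complete to decide whether a graph on $\{1,\dots,n\}$, $n\ge2$, has a clique of a given size $k$ \cite{K}. Let $\Omega$ be the adjacency matrix, $\lambda=n^2+2$ and $h=2k-1-\lambda$. For a set $T$ of vertices with indicator vector $1_T$ and with $\bar e(T)$ non-adjacent pairs, put
\[
q(T)=h|T|+n^2|T|^2-\lambda1_T^\top\Omega1_T=|T|(2k-1-2|T|)+2\lambda\bar e(T).
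\]
A clique of size $k$ has $q(T)\le-1$. If there is none, then $q(T)\ge1$ for all $T\ne\emptyset$.

Let $\eta=n^{-C}$ for a sufficiently large integer $C=C(\rho)$. The notation $O^*$ hides factors that are bounded by a polynomial in $n$ depending only on $\rho$. We use the levels $0,\dots,n$ and put
\[
g_0=\frac{1-\rho}{\eta n^2},\qquad g_j=1+\eta h\quad(j\ge1),\qquad S=I+\eta\lambda\Omega .
\]
Both groups have $m=n+1$ and weights $w_j^*$ proportional to $g_j$. Choose $d_j$ so that all $r_j$ equal $\rho$ for these weights. Let $N=\eta^{-3}$ and $n_2=1$. The numbers $v_0=g_0$ and $v_j=g_j-2\rho\sum_{j'}S_{jj'}$, $j\ge1$, are positive because $\rho<1/2$. By \eqref{oneway},
\[
\phi=\sum_{j\ge0}\frac{v_j\rho^2}{\overline{r_j}}+\sum_{j,j'\ge1}\frac{S_{jj'}\rho^4}{\overline{r_jr_{j'}}}
\]
is a linear criterion, where bars denote averages over the units. All data are rational and of polynomial size.

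For a single unit let $\Psi(r)=\sum_{j\ge0}v_jr_j+\sum_{j,j'\ge1}S_{jj'}r_jr_{j'}$ and $f(r)=\Psi(\rho,\dots,\rho)-\Psi(r)$. By convexity, every design in $\Pc_1$ has $\phi\ge\phi^*+\bar f$, where $\phi^*$ is the value at $\boldsymbol\xi^*$. The gradient of $\Psi$ at $(\rho,\dots,\rho)$ is $(g_j)$. With $\delta_j=r_j-\rho$, the condition that the weights sum to one reads $\sum_{j\ge0}g_j\delta_j/(1-r_j)=0$. Put $b=\sum_{j\ge1}g_j\delta_j/(1-r_j)$. The condition gives
\[
1-r_0=\frac{1-\rho}{1-b/g_0},\qquad \frac{g_0\delta_0^2}{1-r_0}=\frac{\eta n^2b^2}{1-b/g_0},\qquad -\sum_{j\ge0}g_j\delta_j=\sum_{j\ge0}\frac{g_j\delta_j^2}{1-r_j}.
\]
With $\delta=(\delta_1,\dots,\delta_n)^\top$ we obtain
\[
f=\sum_{j\ge1}\frac{\delta_j^2r_j}{1-r_j}+\eta Q,\qquad
Q=h\sum_{j\ge1}\frac{\delta_j^2}{1-r_j}-\lambda\delta^\top\Omega\delta+\frac{n^2b^2}{1-b/g_0}.
\]
There is no linear term in $\delta$, so (iii) holds.

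Suppose that $T$ is a clique of size $k$. Take $r_j=0$ on $T$ and $r_j=\rho$ for the other $j\ge1$. Then $b<0$, so $r_0\in(\rho,1)$ and we have a design. It has $Q=\rho^2q(T)+O^*(\eta)$, hence $f\le-\eta\rho^2/2$. Giving this design to the second group changes $\phi$ by $f/N+O^*(\eta^{-1}N^{-2})<0$. So $\boldsymbol\xi^*$ is not optimal in $\Pc_0$.

Suppose that there is no such clique and that $f(r)<0$ for some design. With $\epsilon=\eta(|h|+\lambda n)<1$ this implies
\[
\sum_{j\ge1}\delta_j^2\,\frac{r_j-\epsilon}{1-r_j}<0 .
\]
Thus $r_j<\epsilon$ for at least one $j\ge1$. Every summand is at least $-\epsilon$, so $\delta_j^2r_j\le(n+1)\epsilon$ for all $j\ge1$. Each of these $r_j$ is therefore within $O^*(\sqrt\eta)$ of $0$ or of $\rho$. The set $T$ of indices of the first kind is not empty. Hence $Q=\rho^2q(T)+O^*(\sqrt\eta)>0$, which contradicts $f<0$. So $\boldsymbol\xi^*$ is optimal in $\Pc_1$.
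\end{proof}

\subsection{Particular case: equal numbers of observations}

In the rest of Section~3 there is one group, $D\succ0$ is unstructured, and some design has a non-singular moment matrix. We drop the group index and use the $D$-criterion for all $\bar p$ parameters. The efficiency of $\zeta$ relative to $\zeta'$ is $(\det\I(\zeta)/\det\I(\zeta'))^{1/\bar p}$. It is invariant under linear transformations of the coefficients. With $B=D^{1/2}AD^{1/2}$ and $\E$ denoting the average over the units, \eqref{block} gives
\begin{equation}\label{det}
\det\I(\zeta)=\text{const}\cdot\det\E[R(B)]\cdot\dets\E[R(B)\otimes R(B)] .
\end{equation}

Let $\xi_D$ minimize $\ln\det(M(\xi)^{-1}+mD)$. It is $D$-optimal for $\beta_0$ when $D$ is known \cite[Corollary~2]{P}. We identify it with the population design that gives $m$ observations under $\xi_D$ to every unit.

We also admit \emph{adaptive} competitors if $m$ is an integer. They observe every unit $m$ times and may choose each design point at random, depending on all earlier responses. Their information matrix is the Fisher information of the whole experiment divided by $N$.

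\begin{thm}\label{t3}
\begin{enumerate}
\item[a)] If $\xi_D$ has reliability at least $1/(2p+4)$, it is $D$-optimal in $\Pc_1$. For $p\ge2$ this can fail at reliability $1/(2p+5)$.
\item[b)] Relative to every design in $\Pc_1$ and every adaptive design, $\xi_D$ has efficiency at least
\[
a_p=\Big[p\Big(\frac{2p}{p+2}\Big)^{(p+2)(p-1)/2}\Big]^{-1/\bar p}\ge\frac{p+3}{2p+2}>\frac12 .
\]
For every $p$ the constant $a_p$ is best possible, already for $\Pc_1$.
\end{enumerate}
\end{thm}
\begin{proof}
a) Transform so that $D=I$. Let $R_0$ and $R$ belong to $\xi_D$ and to an arbitrary design $\xi$. Let $X=R_0^{-1/2}RR_0^{-1/2}$ have eigenvalues $x_k$, and put $S=\tr X$ and $Q=\tr X^2$. The information matrices of $\Pc_1$ form a convex set. So $\xi_D$ is optimal in $\Pc_1$ if and only if, for all $\xi$,
\begin{equation}\label{sens}
\tr\big(\I(\xi_D)^{-1}\I(\xi)\big)=S+\tfrac12(S^2+Q)\le\bar p .
\end{equation}

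Since $\xi_D$ maximizes $\ln\det R$, we have $\tr(R_0^{-1}\dot R)\le0$. By \eqref{rdot} this is
\begin{equation}\label{foc}
\tr(X-I)+\tr\big[(X-I)(R_0^{-1}-X)^{-1}(X-I)\big]\le0 .
\end{equation}
If the reliability is at least $1/\kappa$, then $0\prec R_0^{-1}-X\preceq\kappa I-X$. Hence $\sum_k(x_k-1)/(\kappa-x_k)\le0$, or equivalently $\sum_kx_k/(\kappa-x_k)\le p/(\kappa-1)$. The Cauchy--Schwarz inequality yields
\[
S^2\le\sum_k\frac{x_k}{\kappa-x_k}\sum_kx_k(\kappa-x_k)\le\frac p{\kappa-1}(\kappa S-Q).
\]
Therefore
\begin{equation}\label{quad}
2S+S^2+Q\le(\kappa+2)S-\frac{\kappa-1-p}pS^2 .
\end{equation}
For $\kappa=2p+4$ the right-hand side is $(p+3)(2S-S^2/p)\le2\bar p$, which proves \eqref{sens}.

Now take the one-way layout with equal $d_k$, chosen so that the uniform design $\xi_D$ has reliability $1/\kappa$ with $\kappa=2p+5$. Let $\xi$ be uniform on $p-1$ levels. Then all inequalities leading to \eqref{quad} are equalities, and $S=p-\epsilon$ with $\epsilon=p/((p-1)\kappa+1)$. Both sides of \eqref{quad} equal $2\bar p+\epsilon(1-(p+4)\epsilon/p)$, which exceeds $2\bar p$ for $p\ge2$.

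b) Transform so that $J=I$ for $\xi_D$. Then \eqref{foc} gives $\tr J\le p$ for every individual design with $m$ observations. We equip the symmetric matrices with the trace inner product. The information blocks of $\xi_D$ become $I$ and $\frac12I$.

Consider one unit of an adaptive design and split its responses into scalar ones with independent standardized errors. Let $\tilde F$ be its design matrix and $e$ its vector of centred responses. Let $TT^\top=I+\tilde FD\tilde F^\top$ be the Cholesky factorization. Denote the rows of $T^{-1}\tilde F$ by $v_h^\top$ and the entries of $T^{-1}e$ by $z_h$. Given the past and the current design point, $v_h$ is known and $z_h$ is standard normal. Moreover $\sum_hv_hv_h^\top=J$. Put
\[
g_h=\sum_{h'\le h}v_{h'}z_{h'},\qquad\tau_h=\sum_{h'\le h}|v_{h'}|^2\le p .
\]
The selection rule contributes no parameter-dependent factor to the likelihood. The scores of the unit for $\beta_0$ and $D$ are thus $g$ and $\frac12(gg^\top-J)$, where $g$ is the final value of $g_h$. The second score is the sum of the martingale increments
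\[
\tfrac12\big[z_h(g_{h-1}v_h^\top+v_hg_{h-1}^\top)+(z_h^2-1)v_hv_h^\top\big].
\]
Increments belonging to different observations, also of different units, are uncorrelated. An approximate design in $\Pc_1$ is covered by taking any decomposition $J=\sum_hv_hv_h^\top$ for each unit.

Let $\alpha$ and $\gamma$ be the averages over the units of
\[
\E\sum_h\big(2|g_{h-1}|^2|v_h|^2+|v_h|^4\big)\quad\text{and}\quad\E\sum_h\big(2(g_{h-1}^\top v_h)^2+|v_h|^4\big).
\]
The non-negative process $2|g_h|^2(p-\tau_h)+(p-\tau_h)^2$ starts at $p^2$. Its conditional expected decrease in step $h$ is $2|g_{h-1}|^2|v_h|^2+|v_h|^4$. Hence $\gamma\le\alpha\le p^2$.

Let $K$ be twice the information block for $D$. The second moments of the increments give $\tr K=(\alpha+\gamma)/2$. They also show that the diagonal entry of $K$ for the unit vector $I/\sqrt p$ is $\gamma/p$. For $p\ge2$, Hadamard's inequality and the inequality of arithmetic and geometric means give
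\[
\det K\le\frac\gamma p\Big(\frac{\alpha+(1-2/p)\gamma}{(p+2)(p-1)}\Big)^{(p+2)(p-1)/2}\le a_p^{-\bar p}.
\]
For $p=1$ we have $K=\gamma\le1$ and $a_1=1$. The block for $\beta_0$ has trace at most $p$, so its determinant is at most $1$. The determinant of a non-negative definite matrix is at most the product of the determinants of its diagonal blocks. This proves the efficiency bound.

For sharpness let $\mathcal X$ be the unit sphere, $G(x)=x^\top$, $\Sigma=1$ and $D=dI$, so that $M(\xi_D)=I/p$. Observe each unit at a single point $x$, and let these points have the moments of the uniform distribution up to order four. As $d\to0$, the transformed matrix $J$ tends to $pxx^\top$. The first block tends to $I$. The quadratic form of $K$ tends to
\[
C\mapsto p^2\,\E(x^\top Cx)^2=\frac p{p+2}\big((\tr C)^2+2\tr C^2\big).
\]
It has the eigenvalue $p$ once and the eigenvalue $2p/(p+2)$ with multiplicity $(p+2)(p-1)/2$. So the efficiency tends to $a_p$. The $\bar p$ limiting eigenvalues of both blocks have geometric mean $1/a_p$ and sum $p+p^2$, which gives $a_p\ge(p+3)/(2p+2)$.
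\end{proof}

We have $a_2\approx0.87$, $a_3\approx0.80$ and $a_p\to1/2$.

\subsection{Particular case: free numbers of observations}

We call a design in $\Pc_2$ \emph{proportional} if all observed units have the same design $\xi$. Its subgroups differ only in their numbers of observations. Let $\xi_U$ minimize the criterion
\begin{equation}\label{crit}
-\ln U\big(mD^{1/2}M(\xi)D^{1/2}\big),
\end{equation}
which is convex by Lemma~\ref{l2}.

\begin{thm}\label{t4}
\begin{enumerate}
\item[a)] There is a proportional design based on $\xi_U$ whose efficiency relative to every design in $\Pc_2$ is at least
\[
c_p=\tfrac14\,p^{-1/(p+3)}>\tfrac15 .
\]
It has at most $2p+1$ subgroups of observed units, each with at least $m$ observations per unit. Any remaining units are not observed.
\item[b)] For every $p\ge2$ there are a model and a design in $\Pc_2$ relative to which every proportional design has efficiency at most $\frac14+O\big(\frac{\ln p}{p}\big)$.
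\item[c)] For every $p\ge2$ and $\delta>0$ there are a model and a design in $\Pc_2$ relative to which every design with the same number of observations for all observed units has efficiency less than $\delta$.
\end{enumerate}
\end{thm}
\begin{proof}
We omit the constant in \eqref{det}. A proportional design is described by $\xi$ and a finitely supported probability measure $\nu$ on $(0,\infty)$: a fraction $\nu(\{y\})/y$ of the units receives $ym$ observations each. The only restriction is $\int y^{-1}\nu(\mathrm dy)\le1$, which holds whenever $\nu$ is supported on $[1,\infty)$. Let $1/t_j$ be the eigenvalues of $B(\xi)=mD^{1/2}M(\xi)D^{1/2}$. The two matrices in \eqref{det} have the eigenvalues
\begin{equation}\label{eig}
\int\frac{\nu(\mathrm dy)}{y+t_k}\qquad\text{and}\qquad\int\frac{y\,\nu(\mathrm dy)}{(y+t_j)(y+t_k)},\quad j\le k .
\end{equation}

a) For any $\zeta\in\Pc_2$ we have $\E B=B(\bar\xi)$, where $\bar\xi$ is the mean of the individual designs weighted by their numbers of observations. Lemma~\ref{l2} gives $\det\I(\zeta)\le U(B(\bar\xi))\le U(B(\xi_U))$. By \eqref{eig} and Lemma~\ref{l3}, some proportional design of the stated form has determinant at least $c_p^{\,\bar p}U(B(\xi_U))$.

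b) Take the one-way layout with $md_k=\epsilon^k$, and let $\epsilon\to0$ for fixed $p$. The determinant \eqref{det} is the product over $k$ of the $k+1$ entries $\E r_k$ and $\E r_jr_k$, $j\le k$. We say that these entries belong to level $k$. The weights $\omega_k=(k+1)/\bar p$ maximize $\prod_kw_k^{k+1}$ on the simplex. Put $\Lambda=\prod_k(\omega_k\epsilon^k)^{k+1}$.

The competitor has $p$ observed subgroups. Subgroup $k$ uses the share $\omega_k$ of all observations and has
\[
B_{jj}=\epsilon^{-1/2}\ \ (j<k),\qquad B_{kk}=1/p,\qquad B_{jj}=0\ \ (j>k).
\]
Its units need $(1+o(1))m\epsilon^{-k}/p$ observations each. So it contains the fraction $(1+o(1))p\omega_k\epsilon^k$ of the units, and the design is feasible. Counting only the contribution of subgroup $k$ to the entries of level $k$, we get a determinant of at least
\begin{equation}\label{comp}
(1+o(1))\,\Lambda\,\Big(\frac p{p+1}\Big)^{\bar p}(p+1)^{-p}.
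\end{equation}

A proportional design with weights $w_k>0$ has $t_k=1/(w_k\epsilon^k)$. By \eqref{eig} each entry of level $k$ is at most $1/t_k$. If some $w_k<\sqrt\epsilon$, the determinant is $o(\Lambda)$. Otherwise $t_j/t_k\le\sqrt\epsilon$ for $j<k$. The entry for such a pair equals
\[
\frac{x_k-x_j}{t_k-t_j},\qquad\text{where } x_k=\int\frac{t_k\,\nu(\mathrm dy)}{y+t_k}\in[0,1].
\]
The determinant is then at most $(1+o(1))\Lambda\prod_{j<k}(x_k-x_j)$, uniformly in the design. Write this Vandermonde determinant in terms of the monic Chebyshev polynomials for $[0,1]$. The polynomial of degree $n$ is bounded by $2\cdot4^{-n}$, so Hadamard's inequality gives
\[
\prod_{j<k}(x_k-x_j)\le p^{p/2}\,2^p\,4^{-p(p-1)/2}.
\]
For small $\epsilon$ the ratio of the determinant to \eqref{comp} is therefore at most $4^{-\bar p}e^{O(p\ln p)}$. Taking the $\bar p$-th root proves b).

c) We use the same model and competitor. If all observed units have $ym$ observations, they form the fraction $1/y$ of the units and have $r_k\le\min(1,y\epsilon^k)$. Each entry of level $k$ is thus at most $\epsilon^k$. Moreover $\E r_1^2\cdot\E r_2^2\le y^{-1}\cdot y\epsilon^4=\epsilon^4$, which improves the bound $\epsilon^3$ for these two entries by a factor $\epsilon$. The determinant is $O(\epsilon\Lambda)$, and comparison with \eqref{comp} proves c).
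\end{proof}

The conformal map is needed only for the proof. In practice one minimizes \eqref{crit} and then maximizes the logarithm of the left-hand side of \eqref{mix}, which is concave in $\nu$. Comparison with $U(B(\xi_U))$ gives an efficiency bound for the model at hand.

\begin{rem}
Let $\Sigma=\sigma^2\Sigma_0$ with $\sigma^2$ also unknown, and let $lm>p$. Use the parameters $\ln\sigma^2$ and $D/\sigma^2$, standardized to $\sigma^2=1$ and $D=I$. The information in direction $(\tau,C)$ is
\[
\tfrac12\Big[\tau^2(lm-p)+\E\tr\big((\tau I+R^{1/2}CR^{1/2})^2\big)\Big].
\]
So the additional parameter multiplies \eqref{det} by a number between $(lm-p)/2$ and $lm/2$. Relative to non-adaptive designs, the bounds $a_p$ and $c_p$ remain valid after multiplication by $(1-p/(lm))^{1/(\bar p+1)}$.
\end{rem}

\section{Example: Straight Line Regression}

We consider straight line regression on $[0,1]$ with $\Sigma=1$ and the $D$-criterion. As coefficients we use the values of the line at the two end points, so that $G(x)=(1-x,x)$.

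\subsection{Random slope}

As in \cite[Section~4.2]{P}, there are two groups and only the slope is random, so $D=\diag(0,d)$. The common variance $d$ is now unknown. Let $\bar m=(n_1m_1+n_2m_2)/N$. Suppose that every unit has $b$ observations at $1$ and the rest at $0$. With $\tau=b/(1+db)$ we find
\[
\I=\diag(\bar m-b,\ \tau,\ \tau^2/2),\qquad H_1=H_2=\diag\Big(\frac1{\bar m-b},\ \frac3{b(1+db)}\Big).
\]
Condition (iii) holds if the two entries of $H_i$ are equal, that is, for
\[
b=\frac{3\bar m}{2+\sqrt{4+3\bar md}} .
\]
The reliability is at least $1/2$ exactly if $\bar md\ge5/3$. If this holds and $b\le\min(m_1,m_2)$, then the weights $w_i=b/m_i$ at $1$ are optimal in $\Pc_2$ by Theorem~\ref{t1}. Table~1 compares them with the weights for known $d$ given in \cite{P}.

\begin{table}[ht]
\caption{$D$-optimal weights at $x=1$ in the random slope model for $d=1$}
\begin{center}
\begin{tabular}{|cccc|cc|cc|}
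\hline
&&&&\multicolumn{2}{c|}{$d$ known}&\multicolumn{2}{c|}{$d$ unknown}\\
$n_1$&$n_2$&$m_1$&$m_2$&$w_1$&$w_2$&$w_1$&$w_2$\\
\hline
1&1&5&5&0.290&0.290&0.472&0.472\\
1&1&10&10&0.232&0.232&0.383&0.383\\
1&1&4&16&0.579&0.145&0.958&0.239\\
1&2&16&4&0.125&0.500&0.206&0.823\\
\hline
\end{tabular}
\end{center}
\end{table}

For a weak random slope, condition (iii) is not sufficient. Let $m_1=m_2=m$ and $md<3/4$, so that $db<1/2$. The information matrix $\I'$ of a unit observed only at $0$ satisfies $\tr(\I^{-1}\I')=(4+db)/(1+db)>3$. Moving a small fraction of the units entirely to $0$ therefore improves the design.

\subsection{Random intercept and slope}

Now let there be one group and an unstructured matrix $D$ with nominal value $dI$. Since $\tr M(\xi)\le1$, both $\xi_D$ and $\xi_U$ put weight $1/2$ on each end point. By Theorem~\ref{t3} this design is optimal in $\Pc_1$ if $md\ge2/7$. By Theorem~\ref{t1} it is optimal in $\Pc_2$ if $md\ge2$.

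For $t=2/(md)>1$ the upper bound is $U=(1+t)^{-2}(4t)^{-3}$. Observing the fraction $1/t$ of the units $tm$ times each gives the determinant $(2t)^{-2}(4t)^{-3}$. The efficiency of this proportional design in $\Pc_2$ is thus at least $2^{-2/5}\approx0.76$. Relative to it, the design with $m$ observations on every unit has efficiency $(256\,t^5/(1+t)^8)^{1/5}$. This is about $0.46$ for $md=0.1$ and tends to $0$ with $md$.

\section{Discussion}

We have shown how much of the convex design theory for RCR models survives when the covariance of the random effects has to be estimated. At reliability $1/2$ or more, the first-order condition is sufficient, and a design that satisfies it cannot be improved by splitting groups or redistributing observations. Theorem~\ref{t1} is a verification result and does not assert that an optimal design reaches this reliability. Below $1/2$ the general problem is computationally hard.

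For the $D$-criterion in one group with an unstructured covariance matrix, a single approximate design suffices up to a constant factor at every reliability. As $p\to\infty$, the worst-case efficiency is $1/2$ if the numbers of observations are equal and $1/4$ if they are optimized as well. The second constant is the logarithmic capacity of the unit interval and enters both bounds through the Chebyshev polynomials.

All results are local in the covariance parameters, and we have not studied the rounding of weights and numbers to integers. Theorems~\ref{t3} and \ref{t4} do not cover heterogeneous groups or structured covariance matrices. The exact constant in Theorem~\ref{t4} for fixed $p$ remains open, as does the gain from choosing the numbers of observations adaptively.

\begin{thebibliography}{99}
\bibitem{AC} Anderson, R.\,L. and Crump, P.\,P. (1967). Comparisons of designs and estimation procedures for estimating parameters in a two-stage nested process. \emph{Technometrics} 9, 499--516.
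\bibitem{AD} Anderson, W.\,N. and Duffin, R.\,J. (1969). Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26, 576--594.
\bibitem{A} Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.} 26, 203--241.
\bibitem{BCB} van Breukelen, G.\,J.\,P., Candel, M.\,J.\,J.\,M. and Berger, M.\,P.\,F. (2008). Relative efficiency of unequal cluster sizes for variance component estimation in cluster randomized and multicentre trials. \emph{Stat. Methods Med. Res.} 17, 439--458.
\bibitem{D} Davis, C. (1957). All convex invariant functions of hermitian matrices. \emph{Arch. Math.} 8, 276--278.
\bibitem{EKS} Ebenfelt, P., Khavinson, D. and Shapiro, H.\,S. (2011). Two-dimensional shapes and lemniscates. \emph{Contemp. Math.} 553, 45--59.
\bibitem{GS} Giovagnoli, A. and Sebastiani, P. (1989). Experimental designs for mean and variance estimation in variance components models. \emph{Comput. Statist. Data Anal.} 8, 21--28.
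\bibitem{K} Karp, R.\,M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.
\bibitem{L} Lieb, E.\,H. (1973). Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267--288.
\bibitem{MMB} Mentr\'e, F., Mallet, A. and Baccar, D. (1997). Optimal design in random-effects regression models. \emph{Biometrika} 84, 429--442.
\bibitem{MH} Mukerjee, R. and Huda, S. (1988). Optimal design for the estimation of variance components. \emph{Biometrika} 75, 75--80.
\bibitem{P} Prus, M. (2020). Equivalence theorems for compound design problems with application in mixed models. arXiv:2007.14971.
\bibitem{PF} Prus, M. and Filov\'a, L. (2023). Computational aspects of experimental designs in multiple-group mixed models. \emph{Statist. Papers}, doi:10.1007/s00362-023-01416-1.
\bibitem{R} Robertson, A. (1959). Experimental design in the evaluation of genetic parameters. \emph{Biometrics} 15, 219--226.
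\bibitem{SSV} Schilling, R.\,L., Song, R. and Vondra\v cek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter.
\bibitem{S1} Schmelter, T. (2007). The optimality of single-group designs for certain mixed models. \emph{Metrika} 65, 183--193.
\bibitem{S2} Schmelter, T. (2007). Considerations on group-wise identical designs for linear mixed models. \emph{J. Statist. Plann. Inference} 137, 4003--4010.
\bibitem{Y} Younsi, M. (2016). Shapes, fingerprints and rational lemniscates. \emph{Proc. Amer. Math. Soc.} 144, 1087--1093. arXiv:1406.3545.
\end{thebibliography}

\end{document}
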